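\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,hyperref}

\newcommand{\pp}{\mathbf{P}}
\newcommand{\rr}{\mathbf{R}}
\newcommand{\ii}{\mathbf{I}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\wip}{V_{\mathrm{WIP}}}
\newcommand{\opt}{V_{\mathrm{opt}}}
\newcommand{\rel}{V_{\mathrm{rel}}}
\DeclareMathOperator{\spn}{sp}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
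\newtheorem{rem}[theorem]{Remark}

\title{Whittle's Conjecture Holds for Restless Bandits\\ with Dispersed Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whittle conjectured that his index policy is asymptotically optimal for indexable restless bandits. The conjecture is false, and the general positive results assume that a mean field dynamical system has a global attractor. We prove that no such assumption is needed when the bandits evolve at sufficiently diverse speeds. Take $N$ finite, irreducible, strictly indexable bandits, possibly all different, with uniform regularity constants. Give them independent random speeds, from a law that puts little mass on each interval $(v/2,v]$. This changes neither the indices nor the relaxed upper bound. With high probability, the unmodified index policy then loses $O(1/\sqrt N)$ per bandit. The loss is $O(1/N)$ if the indices are spread out, and exponentially small if the problem is non-singular. These results follow from a non-asymptotic bound that holds for all speeds and involves one easily computed statistic of the priority list. The proof does not solve the mean field equation. It rests on a contraction, across time scales, for the modulus of continuity of the activation threshold. An example shows that the amount of dispersion has to depend on the bandits. We treat both the synchronous and the asynchronous model.
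\end{abstract}

\section{Introduction}

In a restless bandit problem, a decision maker controls $N$ Markov processes, called bandits, and must keep exactly $\alpha N$ of them active. The reward and the transitions of a bandit depend on its state and on whether it is active. Optimal control is PSPACE-hard \cite{PT}. The standard heuristic is the Whittle index policy (WIP) \cite{Whittle}: an index is computed for each state of each bandit in isolation, and the bandits with the largest current indices are activated. Whittle conjectured that, whenever the indices exist, the loss per bandit vanishes as $N$ grows.

Weber and Weiss \cite{WW} disproved the conjecture. The population can enter a collective oscillation, and WIP then loses a fixed amount per bandit. They also proved that the conjecture is true if the fixed point of the mean field dynamics is a global attractor. Gast, Gaujal and Yan \cite{GGY} showed that the loss is exponentially small if this fixed point is a uniform global attractor and is non-singular. The same kind of hypothesis appears in the extensions to several actions, several classes and other priority rules \cite{HG,Verloop,GGY2}. It has been verified for asynchronous bandits with three states \cite{WW2} and for some structured models, but in general it is only tested by simulation.

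Recent work avoids the hypothesis by changing the policy. Simulation-based policies, policies that steer a growing subset of the bandits, and model predictive control lose $O(1/\sqrt N)$ per bandit \cite{Hong23,Hong24,GN}. Under non-degeneracy and local stability, the loss can be made exponentially small \cite{HongExp,GN}, or $O(1/N)$ when there are several constraints \cite{Hong26}. When all bandits are different, the first average-reward guarantee is the $O(1/\sqrt N)$ bound of Zhang, Hong and Wang \cite{ZHW}; see also \cite{NG}. None of these results is about WIP, so they do not tell us when the policy that is commonly used can be trusted.

Our starting point is a pair of observations in \cite[Section 6]{GGY}. First, the indices and the relaxed problem are not affected by the clock that drives a bandit. Second, there are bandits for which WIP fails when they all move simultaneously and succeeds when each has its own Poisson clock. Independent clocks with a common rate are not always enough, since the counterexample of \cite{WW} has such clocks. We ask whether further desynchronization always restores Whittle's conjecture.

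\subsection*{Contributions}

We show that it does, if the clocks have sufficiently diverse rates. We give bandit $n$ a \emph{speed} $v_n$, and we call a range of speeds of the form $(v/2,v]$ an \emph{octave}.

\begin{itemize}
\item We prove Whittle's conjecture for strictly indexable, irreducible bandits whose speeds are drawn from a law with mass at most $\eps_0/2$ in each octave (Theorem~\ref{th:random}). The constant $\eps_0$ is explicit and depends only on single-bandit quantities. We assume no global attractor, no local stability and no structure of the transition matrices. Speeds that are log-uniform over a range growing arbitrarily slowly with $N$ work for all such bandits (Corollary~\ref{cor:universal}).

\item The bandits may all be different. The \emph{total} loss of WIP is $O(\sqrt N)$ in general, bounded if the indices are spread out, and $O(e^{-cN})$ in the non-singular case. We are not aware of an earlier average-reward guarantee for WIP with general, fully heterogeneous bandits.

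\item For arbitrary deterministic speeds we bound the loss in terms of one number, the \emph{resonance}, which can be read off the priority list (Theorem~\ref{th:gap}). For a given range of speeds, a loss linear in $N$ requires a block of the list in which a single octave is over-represented by an amount linear in $N$. The underlying estimate holds at every time and from every initial state (Theorem~\ref{th:threshold}).

\item We show that $\eps_0$ cannot be replaced by a universal constant, and that its dependence on the regularity parameter $\kappa$ defined below is optimal (Proposition~\ref{prop:sharp}).
\end{itemize}

The mechanism is the following. WIP activates the bandits whose index exceeds a moving threshold. Look at the system during a time window of a given length. Much slower bandits do not move, so lowering the threshold activates more of them. Much faster bandits stay in equilibrium, and by indexability lowering the threshold activates more of them too. Since the budget is fixed, the threshold can only be moved by bandits whose speed matches the window, and these are few. The work consists in making this argument at all time scales at once, without assuming that the scales are separated, and in the presence of noise.

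The idea that heterogeneity can prevent synchronization is classical for coupled oscillators \cite{SM}, as is the stabilizing effect of distributed delays \cite{Atay}. In economics, Grandmont \cite{Grandmont} obtained regularity of aggregate demand by dispersing a scale parameter across agents. We use no result from these works. The monotonicity of the equilibrium activity comes from \cite{WW,GGY}, and our Lagrangian formula for the loss is standard.

\subsection*{Organization of the paper}

Section~\ref{sec:model} defines the synchronous model with speeds. Section~\ref{sec:main} states the main results and outlines the argument. Section~\ref{sec:example} gives an example that shows both the effect of dispersion and its limits. Section~\ref{sec:async} transfers the results to continuous time. Proofs that are not given in the text are in the appendices.

\section{The synchronous restless bandit model with speeds}
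\label{sec:model}

Distributions are row vectors and functions are column vectors. For a row vector $\bz$ with zero sum, $\tv{\bz}:=\frac12\sum_i|z_i|$. For a function $f$, $\spn(f):=\max f-\min f$, so that $|\bz f|\le\tv{\bz}\spn(f)$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

\subsection{Model description}

The model is the following Markov decision process.
\begin{enumerate}
\item Bandit $n\in\{1\dots N\}$ has states $\{1\dots d_n\}$, stochastic matrices $\pp^0_n,\pp^1_n$, rewards $\rr^0_n,\rr^1_n\in[0,1]^{d_n}$ and a speed $v_n\in(0,1]$. Its state at time $t$ is $S_n(t)$.
\item At each time $t\in\mathbb N$ the decision maker sees all states and chooses actions $a_n(t)\in\{0,1\}$ with $\sum_na_n(t)=M$, where $M=\alpha N\in\{1\dots N-1\}$.
\item Under action $a$, bandit $n$ earns $R^a_n(S_n(t))$ and moves according to $(1-v_n)\ii+v_n\pp^a_n$. The moves of different bandits are conditionally independent.
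\end{enumerate}
The value of a policy is its long-run average expected reward, summed over all bandits, and $\opt$ is the best value. Identical bandits with $v_n=1$ give the model of \cite{GGY}. We assume throughout that each bandit is \emph{irreducible}, meaning that every stationary policy for that bandit alone yields an irreducible chain. Our bounds hold for every initial state, so we omit it from the notation.

\subsection{Indexability and Whittle index}

Consider one bandit and drop the subscript $n$. When each activation costs $\nu\in\mathbb R$, the optimality equation is
\begin{equation}\label{eq:bellman}
g+h(i)=\max_{a\in\{0,1\}}\big\{R^a(i)-\nu a+(\pp^ah)(i)\big\}.
\end{equation}
It has a solution, $g=g(\nu)$ is the optimal gain, and $h$ is unique up to an additive constant (see \cite[Chapter 8]{Puterman} and Appendix~\ref{apx:single}). The advantage of the active action is
\[
A(i,\nu):=R^1(i)-R^0(i)-\nu+\big((\pp^1-\pp^0)h\big)(i).
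\]

\begin{definition}[Whittle index]
The bandit is \emph{strictly indexable} if, after relabelling the states, there are numbers $\nu_1>\dots>\nu_d$ such that $A(i,\nu)>0$ for $\nu<\nu_i$ and $A(i,\nu)\le0$ for $\nu>\nu_i$. The number $\nu_i$ is the index of state $i$.
\end{definition}

This is Whittle's indexability together with distinct indices, as in \cite{GGY}. At speed $v$, the optimality equation is solved by $(g,h/v)$ and the advantage is unchanged. Hence \emph{the indices do not depend on the speed}.

For $0\le\ell\le d$, policy $\ell$ activates the states $1,\dots,\ell$. Let $\pi_{(\ell)}$ be the indicator of these states, $\pp_{(\ell)}$ the transition matrix of this policy at speed one, and $\mm_{(\ell)}$ its stationary distribution. Its \emph{activity} is $\alpha_\ell:=\mm_{(\ell)}\pi_{(\ell)}$. To compare different bandits we need uniform constants.

\begin{definition}[Regularity]
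Let $\tau\ge1$ be an integer and $\kappa>0$. A strictly indexable bandit is \emph{$(\tau,\kappa)$-regular} if:
\begin{enumerate}[(R1)]
\item in every product of $\tau$ matrices from $\{\pp_{(0)},\dots,\pp_{(d)}\}$, all entries are at least $\kappa$ and any two rows are at total variation distance at most $1/2$;
\item $\alpha_\ell-\alpha_{\ell-1}\ge\kappa$ for $1\le\ell\le d$.
\end{enumerate}
\end{definition}

The next lemma shows that this definition only gives names to constants.

\begin{lemma}\label{lem:regular}\leavevmode
\begin{enumerate}[(i)]
\item Every strictly indexable bandit whose matrices $\pp^0,\pp^1$ have positive diagonals is $(\tau,\kappa)$-regular for some $\tau$ and $\kappa$.
\item A $(\tau,\kappa)$-regular bandit satisfies $d\le1/\kappa$, $|\nu_i|\le1/\kappa$ and $|A(i,\nu)|\le3\tau|\nu-\nu_i|$.
\end{enumerate}
\end{lemma}

Positive diagonals are no restriction at speeds $v\le1/2$, because $\pp^a$ at speed $v$ is the same as $(\ii+\pp^a)/2$ at speed $2v$. They are never a restriction in continuous time.

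From now on all bandits are $(\tau,\kappa)$-regular. The letters $C$ and $c$ denote positive constants that depend only on $\tau$ and $\kappa$, unless stated otherwise.

\subsection{The priority list and Whittle relaxation}

Sort the $D:=\sum_nd_n\le N/\kappa$ pairs (bandit, state) by non-increasing index. Ties between different bandits are broken once and for all, in any way. The position of a pair in this \emph{priority list} is its \emph{rank}, and $\nu[u]$ is the index of the pair of rank $u$. WIP activates the $M$ bandits whose current pairs have the smallest ranks. The largest of these $M$ ranks is the \emph{threshold} $U(t)$. Thus a bandit is active at time $t$ if and only if its current pair has rank at most $U(t)$.

For $0\le u\le D$, let $\ell_n[u]$ be the number of pairs of bandit $n$ with rank at most $u$. We write $\pi_n[u]$, $\pp_n[u]$, $\mm_n[u]$ and $\alpha_n[u]$ for the objects attached to policy $\ell_n[u]$ of bandit $n$. Set
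\[
F(u):=\sum_{n=1}^N\alpha_n[u],\qquad u^*:=\min\{u:F(u)\ge M\},\qquad\nu^*:=\nu[u^*].
\]
By (R2), $F$ increases from $0$ to $N$ in steps that lie in $[\kappa,1]$.

Whittle's relaxation only requires the long-run expected number of active bandits to be $M$. Its value $\rel$ satisfies $\wip\le\opt\le\rel$.

\begin{lemma}\label{lem:loss}
We have $\rel=\nu^*M+\sum_ng_n(\nu^*)$, which does not depend on the speeds. Let $\mathcal M(t)$ be the set of bandits whose current rank lies in $(\min(U(t),u^*),\max(U(t),u^*)]$. Then
\begin{align}
\rel-\wip&=\lim_{T\to\infty}\frac1T\sum_{t<T}\E\sum_{n\in\mathcal M(t)}|A_n(S_n(t),\nu^*)|\label{eq:loss}\\
&\le3\tau\limsup_{t\to\infty}\E\Big[|U(t)-u^*|\cdot\big|\nu[U(t)]-\nu^*\big|\Big].\label{eq:loss2}
\end{align}
\end{lemma}

Lemmas~\ref{lem:regular} and~\ref{lem:loss} are proved in Appendix~\ref{apx:single}. They reduce the problem to showing that $U(t)$ stays near $u^*$.

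\section{Main Results}
\label{sec:main}

We first bound the fluctuations of the threshold for arbitrary speeds. We then deduce bounds on the loss and apply them to random speeds.

\subsection{Resonance and concentration of the threshold}

Choose $\bar v\in(0,1]$ and an integer $K\ge1$ such that all speeds lie in $(\bar v2^{-K},\bar v]$. For $0\le k<K$, set
\[
w_k:=\bar v2^{-k},\qquad G_k:=\{n:w_k/2<v_n\le w_k\}.
\]
We call $G_k$ the $k$-th octave. It may be empty.

\begin{definition}[Resonance]
For $\eps>0$, the resonance of the problem is
\[
\Delta(\eps):=\max_{0\le k<K}\ \max_{0\le u\le u'\le D}\Big\{\sum_{n\in G_k}\big(\ell_n[u']-\ell_n[u]\big)-\eps(u'-u)\Big\}\ \ge0 .
\]
\end{definition}

In words, each octave holds at most a fraction $\eps$ of each block of the priority list, up to an excess of $\Delta(\eps)$ pairs. This number is computed by one scan of the list per octave, and it does not depend on the budget.

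Let $\theta\in(0,1]$ be an upper bound on the total variation distance between the $i$-th rows of $\pp^0_n$ and $\pp^1_n$, for all $n$ and $i$. One can always take $\theta=1$. Define
\[
\eps_0:=\frac{\kappa}{10^4\,\theta\tau^2},\qquad\beta:=\frac{w_{K-1}}{8\tau}.
\]

\begin{theorem}[Concentration of the threshold]\label{th:threshold}
Let $0<\eps\le\eps_0$. For every initial state, every $t\ge0$ and every $p\ge2$,
\[
\|U(t)-u^*\|_p\le C\,e^{K\eps/\eps_0}\Big(\sqrt{pKN}+K\Delta(\eps)+Ne^{-\beta t}\Big).
\]
\end{theorem}

The last term says that the initial state is forgotten at a rate that does not involve $N$. When the resonance is small, uniform global attraction of the threshold is therefore a conclusion of the theorem.

\begin{proof}[Sketch of proof]
The complete proof is in Appendix~\ref{apx:threshold}. Let $\omega_k$ measure the movement of $U$ during a time $1/w_k$.
\begin{itemize}
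\item We replace the state of each bandit by the solution of its forward equation, driven by the realized path of $U$. The resulting error in the budget constraint is of order $\sqrt{KN}$. It is not a martingale, since later values of $U$ depend on earlier noise. We control it by summation by parts and chaining.
\item The distance of octave $k$ from its equilibrium at the current threshold is of order $\eps\omega_k$, because only a fraction $\eps$ of the pairs crossed by $U$ belong to this octave.
\item We treat the octaves $j\le k$ as being in equilibrium and the octaves $j>k$ as frozen. The number of active bandits is then an increasing function of the threshold, with slope at least $\kappa$. This gives
\[
\omega_k\le b+\frac{\eps}{12\eps_0}\sum_j\min(1,2^{k-j})\,\omega_j ,
\]
where $b$ collects the error terms.
\item The right-hand side is a contraction in a geometrically weighted maximum norm. This bounds every $\omega_k$, and then $U-u^*$.\qedhere
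\end{itemize}
\end{proof}

\subsection{Asymptotic optimality and convergence rates}

The rate depends on the indices near the rank $u^*$. We say that the problem is
\begin{itemize}
\item \emph{$L$-spread} if $|\nu[u]-\nu^*|\le L(|u-u^*|+\sqrt N)/N$ for all ranks $u$;
\item \emph{$\delta$-non-singular} if $\nu[u]=\nu^*$ for all ranks $u$ with $|u-u^*|\le\delta N$.
\end{itemize}
The first condition describes heterogeneous bandits whose indices have a density bounded below on an interval. The term $\sqrt N$ leaves room for sampling fluctuations.

For identical bandits and a fixed $\alpha\notin\{\alpha_0,\dots,\alpha_d\}$, the second condition holds for large $N$ with $\delta=\frac12\min_\ell|\alpha-\alpha_\ell|$. Indeed, $F(\ell N)=N\alpha_\ell$ and the steps of $F$ are at most one. This is the non-singular case of \cite{GGY}.

\begin{theorem}[Arbitrary speeds]\label{th:gap}
Let $0<\eps\le\eps_0$, $\Lambda:=e^{K\eps/\eps_0}$ and $\sigma:=\Lambda\big(\sqrt{KN}+K\Delta(\eps)\big)$.
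\begin{enumerate}[(i)]
\item In all cases, $\rel-\wip\le C\sigma$.
\item If the problem is $L$-spread, then $\rel-\wip\le CL\sigma^2/N$.
\item If it is $\delta$-non-singular and $\delta N\ge C\sigma$, then $\rel-\wip\le CN\exp\big(-c\delta^2N/(K\Lambda^2)\big)$.
\end{enumerate}
\end{theorem}

Independent speeds make the resonance logarithmic in $N$. This gives our main result.

\begin{theorem}[Whittle's conjecture for dispersed speeds]\label{th:random}
Fix any $N$ bandits that are $(\tau,\kappa)$-regular, and a priority list. Then draw independent speeds in $(2^{-K},1]$ such that
\[
\Prob\big(2^{-k-1}<v_n\le2^{-k}\big)\le\eps_0/2\qquad\text{for all $n$ and $k$.}
\]
With probability at least $1-K\kappa^{-2}N^{-3}$, for every budget and every initial state,
\[
0\le\opt-\wip\le\rel-\wip\le
\begin{cases}
B\sqrt N&\text{in all cases,}\\
BL&\text{if the problem is $L$-spread,}\\
b\,e^{-cN}&\text{if the problem is $\delta$-non-singular.}
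\end{cases}
\]
Here $B$ depends only on $\tau,\kappa,K$, and $b,c>0$ depend only on $\tau,\kappa,K,\delta$.
\end{theorem}

If the range of speeds grows with $N$, the law of the speeds need not depend on the bandits.

\begin{corollary}\label{cor:universal}
Let $K_N\to\infty$ be integers with $K_N=o(N/\log N)$. For each $N$, fix $N$ bandits and a priority list, and draw the variables $-\log_2v_n$ independently and uniformly in $[0,K_N)$. If all the bandits are $(\tau,\kappa)$-regular for some common $\tau$ and $\kappa$, then $(\rel-\wip)/N\to0$ almost surely, uniformly in the budget and the initial state.
\end{corollary}

These three statements are proved in Appendix~\ref{apx:gap}.

\begin{rem}\label{rem:cyclic}{\bf Deterministic speeds.}
Take $N$ copies of one bandit, assign the speeds $1,\frac12,\dots,2^{1-K}$ cyclically, and break ties by label. The list consists of $d$ runs, in each of which the octaves appear periodically. Hence $\Delta(1/K)\le d$, and the bounds of Theorem~\ref{th:random} hold deterministically as soon as $K\ge1/\eps_0$. The tie-breaking rule matters for our hypothesis: sorting tied pairs by speed would make the resonance linear in $N$.
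\end{rem}

\begin{rem}{\bf Equal speeds.}
If $\theta\le10^{-4}\kappa/\tau^2$, we may take $\eps=1$, and $\Delta(1)=0$. With $K=1$, Theorem~\ref{th:gap} then covers heterogeneous, weakly controlled bandits in the classical model.
\end{rem}

\begin{rem}{\bf The singular case.}
The order $\sqrt N$ for $\rel-\wip$ cannot be improved in general. It is attained by the singular two-state example of \cite[Section 3.2]{GGY}. There $\pp^0=\pp^1$, so $\wip$ is the same for all speeds.
\end{rem}

\begin{rem}{\bf Size of the constants.}
The required number of octaves, of order $1/\eps_0$, is polynomial in $\tau$ and $1/\kappa$ and independent of $N$. The ratio between the extreme speeds and the factor $\Lambda$ are exponential in that number. The constants that we obtain are far too large for numerical use, and we do not claim that a small perturbation of the speeds is enough.
\end{rem}

\section{Illustration: an oscillating bandit}
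\label{sec:example}

Consider the bandit with $\rr^0=\mathbf 0$, $\rr^1=(1,\frac3{10},0)$ and
\begin{equation}\label{eq:example}
\pp^0=\frac1{24}\begin{pmatrix}1&6&17\\1&6&17\\17&6&1\end{pmatrix},\qquad
\pp^1=\frac1{24}\begin{pmatrix}1&6&17\\17&6&1\\17&6&1\end{pmatrix}.
\end{equation}
Clearly $A(1,\nu)=1-\nu$ and $A(3,\nu)=-\nu$. Equation~\eqref{eq:bellman} gives $h(1)-h(3)=\frac35\big((1-\nu)^+-(-\nu)^+\big)$, so
\[
A(2,\nu)=\tfrac3{10}-\nu+\tfrac25\big((1-\nu)^+-(-\nu)^+\big).
\]
This function is strictly decreasing and vanishes at $\frac12$. The indices are therefore $1,\frac12,0$. The activities are $0,\frac{13}{40},\frac{27}{40},1$, and the bandit is $(2,\frac1{24})$-regular with $\theta=\frac23$.

Take $N$ copies and $\alpha=\frac12$, which is non-singular. At speed one, the mean field map has a multiplier $-\frac43$ at its fixed point, and the loss of WIP is linear in $N$. This is the case $K=1$ of the proposition below. With the speeds of Remark~\ref{rem:cyclic}, the indices and $\rel$ are the same, and the loss is exponentially small.

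The oscillation can also survive in a population that is spread evenly over many octaves.

\begin{proposition}\label{prop:sharp}
Let $K\ge1$ and $\kappa=1/(24K)$. For each multiple $N$ of $2K$ there is a problem with $N$ bandits and $K$ octaves such that all bandits are $(2,\kappa)$-regular, $\theta=\frac23$, $\Delta(24\kappa)\le1$, and
\[
\liminf_{N\to\infty}\frac{\rel-\wip}{N}\ge\frac1{40K}.
\]
\end{proposition}

Thus Theorem~\ref{th:gap} becomes false if $\eps_0$ is replaced by $24\kappa$. For these values of $\tau$ and $\theta$, the largest admissible share of an octave is of exact order $\kappa$. The proof is in Appendix~\ref{apx:sharp}.

\section{Extension to the asynchronous model}
\label{sec:async}

In the model of \cite{WW}, time is continuous and the actions are revised at each jump. With speeds, bandit $n$ has generator $v_n\bQ^a_n$ and earns reward at rate $R^a_n$. Choose the unit of time so that all diagonal entries of the matrices $\bQ^a_n$ are larger than $-1$. Then $\pp^a_n:=\ii+\bQ^a_n$ is stochastic with a positive diagonal. The optimality equation is again \eqref{eq:bellman}. We define the indices, regularity, the priority list and the resonance from the matrices $\pp^a_n$ as before.

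\begin{theorem}[Asynchronous case]\label{th:async}
Theorems~\ref{th:threshold}, \ref{th:gap} and~\ref{th:random} and Corollary~\ref{cor:universal} hold in the asynchronous model, with the same constants.
\end{theorem}

\begin{proof}
Fix $N$, and let $\mathcal L$ be the generator of the $N$ bandits under WIP. For $\zeta\in(0,1]$, consider the synchronous model with speeds $\zeta v_n$, and replace $\bar v$ by $\zeta\bar v$. The octaves, the resonance and $u^*$ are unchanged, and $\beta$ becomes $\zeta\beta$. The transition matrix of this model under WIP is $\ii+\zeta\mathcal L+O(\zeta^2)$, whose power $\lfloor t/\zeta\rfloor$ tends to $e^{t\mathcal L}$ as $\zeta\to0$. Since $U$ is a function of the finite state, Theorem~\ref{th:threshold} passes to the limit.

The proof of Lemma~\ref{lem:loss} applies with Dynkin's formula in place of the telescoping sum. The arguments of Appendix~\ref{apx:gap} use the dynamics only through these two results.
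\end{proof}

Together with Lemma~\ref{lem:regular}(i) and Remark~\ref{rem:cyclic}, this gives a statement in which no regularity constant appears.

\begin{corollary}
For every finite, irreducible, strictly indexable asynchronous bandit there is $K_0$ with the following property. Let $K\ge K_0$, run $N$ copies at the speeds $1,\frac12,\dots,2^{1-K}$ assigned cyclically, and break ties by label. Then $\rel-\wip=O(\sqrt N)$ uniformly in $\alpha$, and $\rel-\wip$ is exponentially small in $N$ for all but $d-1$ values of $\alpha\in(0,1)$.
\end{corollary}

\section{Conclusion and future work}

For finite irreducible bandits, strict indexability is enough for the asymptotic optimality of WIP, provided that no time scale holds a significant share of any part of the priority list. The counterexamples to Whittle's conjecture rely on many bandits with neighbouring indices moving at comparable speeds. When the speeds are dispersed, the exponential rate of \cite{GGY} holds without an attractor hypothesis, and WIP has guarantees even when all bandits are different.

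We leave three questions open. The first is the optimal dependence of $\eps_0$ on $\tau$. The second is the case of transient states or infinite state spaces, where (R1) fails. The third is whether it is enough that each octave holds a vanishing share of the whole population, when speeds and indices are arbitrarily correlated.

\appendix

\section{Proof of Lemmas~\ref{lem:regular} and~\ref{lem:loss}}
\label{apx:single}

For a stochastic matrix $\pp$, let $\mathsf d(\pp)$ be the largest total variation distance between two rows. We use the standard facts that $\mathsf d$ is submultiplicative, that $\tv{\bz\pp}\le\mathsf d(\pp)\tv{\bz}$ when $\bz$ has zero sum, and that $\spn(\pp f)\le\mathsf d(\pp)\spn(f)$. Put $\gamma:=1/(2\tau)$. By (R1), a product of $q$ matrices $\pp_{(\ell)}$ satisfies
\begin{equation}\label{eq:dobrushin}
\mathsf d\le2^{-\lfloor q/\tau\rfloor}\le2(1-\gamma)^q,
\end{equation}
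where we used $2^{-x}\le1-x/2$ on $[0,1]$.

We also recall why $h$ is unique in \eqref{eq:bellman}. Let $h,h'$ be two solutions, and let $\pp$ be the matrix of a policy that attains the maximum for $h$. Then $h-h'\le\pp(h-h')$, and irreducibility forces $h-h'$ to be constant.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(i) Multiplying a distribution by an irreducible matrix with a positive diagonal strictly enlarges its support, unless the support is full. So each of the finitely many products of $d$ matrices $\pp_{(\ell)}$ is positive, and has $\mathsf d<1$. Thus (R1) holds when $\tau$ is a large multiple of $d$ and $\kappa$ is small.

For (R2) we follow \cite{WW} and \cite[Appendix B]{GGY}. Let $r_\ell$ be the average reward of policy $\ell$, and set $\nu_0=+\infty$, $\nu_{d+1}=-\infty$. The gain of policy $\ell$ minus that of policy $\ell-1$ is
\begin{equation}\label{eq:affine}
(r_\ell-r_{\ell-1})-\nu(\alpha_\ell-\alpha_{\ell-1}).
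\end{equation}
On $(\nu_{\ell+1},\nu_\ell)$, policy $\ell$ attains the maximum in \eqref{eq:bellman}. Averaging that equation against $\mm_{(\ell-1)}$ shows that \eqref{eq:affine} equals $m_{(\ell-1)}(\ell)A(\ell,\nu)>0$. On $(\nu_\ell,\nu_{\ell-1})$, policy $\ell-1$ is optimal, so \eqref{eq:affine} is at most zero. Hence $\alpha_\ell>\alpha_{\ell-1}$, and \eqref{eq:affine} vanishes at $\nu_\ell$.

(ii) Summing (R2) gives $d\le1/\kappa$. Since \eqref{eq:affine} vanishes at $\nu_\ell$, we have $|\nu_\ell|\le1/\kappa$. Let $\rr_{(\ell)}$ be the reward vector of policy $\ell$. On $(\nu_{\ell+1},\nu_\ell)$ we have $g=r_\ell-\nu\alpha_\ell$ and, up to a constant,
\[
h=\sum_{q\ge0}\pp_{(\ell)}^q\big(\rr_{(\ell)}-\nu\pi_{(\ell)}-g\mathbf 1\big).
\]
By continuity this pair solves \eqref{eq:bellman} at the finite endpoints too, so by uniqueness the formula holds there. By \eqref{eq:dobrushin}, the derivative of $h$ in $\nu$ has span at most $\sum_q2^{-\lfloor q/\tau\rfloor}=2\tau$. Therefore $A(i,\cdot)$ is continuous and piecewise affine, with slopes at most $1+2\tau\le3\tau$ in absolute value. By continuity it vanishes at $\nu_i$.
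\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Let $(g_n,h_n)$ solve \eqref{eq:bellman} for bandit $n$ at $\nu^*$. Pairs of rank at most $u^*$ have a nonnegative advantage at $\nu^*$, and the other pairs have a nonpositive one. So the action $\pi_n[u^*](i)$ attains the maximum, and for all $i$ and $a$,
\[
R^a_n(i)-\nu^*a+\big((\pp^a_n-\ii)h_n\big)(i)=g_n-|A_n(i,\nu^*)|\,\mathbf 1\{a\ne\pi_n[u^*](i)\}.
\]
The third term on the left is the expected increment of the bounded process $h_n(S_n(t))/v_n$. It telescopes, and so disappears in time averages. Summing over $n$, the value of any policy that meets the relaxed constraint is $\nu^*M+\sum_ng_n$ minus the time average of the indicator terms.

Consider the policy that activates the pairs of rank less than $u^*$, and activates the pair of rank $u^*$ with a fixed probability. Its indicator terms vanish, because the pair of rank $u^*$ has zero advantage. As the probability varies, its total activity moves continuously from $F(u^*-1)<M$ to $F(u^*)\ge M$. This proves the formula for $\rel$.

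Under WIP the indicator equals one exactly for $n\in\mathcal M(t)$, which gives \eqref{eq:loss}. The set $\mathcal M(t)$ has at most $|U(t)-u^*|$ elements, and their current indices lie between $\nu[U(t)]$ and $\nu^*$. Lemma~\ref{lem:regular}(ii) gives \eqref{eq:loss2}.
\end{proof}

\section{Proof of Theorem~\ref{th:threshold}}
\label{apx:threshold}

Fix the initial state, $p\ge2$ and $\eps\le\eps_0$, and write $\Delta=\Delta(\eps)$. Recall that $\gamma=1/(2\tau)$, so that $\beta\le\gamma w_k/4$ for all $k$.

\subsection{The forward equation along the realized threshold}

Set $U(t):=U(0)$ for $t<0$. For integers $r\le t$, define
\[
\Gamma_n(t):=(1-v_n)\ii+v_n\pp_n[U(t)],\qquad\Phi_n(r,t):=\Gamma_n(r)\Gamma_n(r+1)\cdots\Gamma_n(t-1),
\]
with $\Phi_n(t,t)=\ii$. Expanding the product and using \eqref{eq:dobrushin}, we get for every $\bz$ with zero sum
\begin{equation}\label{eq:contract}
\tv{\bz\Phi_n(t-s,t)}\le2(1-\gamma v_n)^s\tv{\bz}.
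\end{equation}

Let $\xx_n(t):=\mm_n[U(0)]$ for $t\le0$, and $\xx_n(t+1):=\xx_n(t)\Gamma_n(t)$ for $t\ge0$. The recursion then holds for all $t\in\Z$. The vector $\xx_n(t)$ is a convex combination of vectors of the form $\mm_n[U(0)]\,\pp_n[U(0)]^\tau\pp_n[u_1]\cdots\pp_n[u_q]$. Applying (R1) to the last $\tau$ factors, we see that
\begin{equation}\label{eq:positive}
\text{every entry of $\xx_n(t)$ is at least $\kappa$.}
\end{equation}
We shall bound the two errors
\[
Z(t):=\Big|\sum_n\xx_n(t)\pi_n[U(t)]-M\Big|,\qquad E_k(t):=\sum_{n\in G_k}\tv{\xx_n(t)-\mm_n[U(t)]}.
\]

\begin{lemma}\label{lem:track}
For all $t\in\Z$ and all $k$,
\begin{gather}
E_k(t)\le2\theta\sum_{s\ge1}w_k\Big(1-\frac{\gamma w_k}2\Big)^{s-1}\big(\eps|U(t)-U(t-s)|+\Delta\big),\label{eq:track}\\
\sum_{n\in G_k}\tv{\xx_n(t+1)-\xx_n(t)}\le2w_kE_k(t).\label{eq:slow}
\end{gather}
\end{lemma}

\begin{proof}
Fix $t$ and write $\mm=\mm_n[U(t)]$. Since $\mm\pp_n[U(t)]=\mm$, for every $r$ we have
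\[
\xx_n(r+1)-\mm=(\xx_n(r)-\mm)\Gamma_n(r)+v_n\mm\big(\pp_n[U(r)]-\pp_n[U(t)]\big).
\]
Iterate backwards from time $t$. The remainder tends to zero by \eqref{eq:contract}, so
\[
\xx_n(t)-\mm=\sum_{s\ge1}v_n\mm\big(\pp_n[U(t-s)]-\pp_n[U(t)]\big)\Phi_n(t-s+1,t).
\]
The matrices $\pp_n[u]$ and $\pp_n[u']$ differ in at most $|\ell_n[u]-\ell_n[u']|$ rows, by at most $\theta$ in each. Hence
\[
\tv{\xx_n(t)-\mm}\le2\theta\sum_{s\ge1}v_n(1-\gamma v_n)^{s-1}\big|\ell_n[U(t)]-\ell_n[U(t-s)]\big|.
\]
Summing over $n\in G_k$ and using the definition of $\Delta$ gives \eqref{eq:track}. Inequality \eqref{eq:slow} follows from $\xx_n(t+1)-\xx_n(t)=v_n(\xx_n(t)-\mm)(\pp_n[U(t)]-\ii)$.
\end{proof}

\subsection{A maximal inequality}

Let $\bY_n(t)$ be the indicator row vector of $S_n(t)$. Set $\boldsymbol\xi_n(r):=\bY_n(r+1)-\bY_n(r)\Gamma_n(r)$ for $r\ge0$, and $\boldsymbol\xi_n(r):=0$ for $r<0$. These vectors have zero sum. Given the history up to time $r$, they are centered and independent across $n$. For a fixed $t\ge0$, put
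\[
\bW_n(s):=\sum_{r=t-s}^{t-1}\boldsymbol\xi_n(r),\qquad D_k:=\sum_{n\in G_k}d_n.
\]

\begin{lemma}\label{lem:max}
Let $s,q\ge1$. For $n\in G_k$ and $\bu\in\{0\dots D\}^q$, let $f_n(\bu)$ be a deterministic column vector of span at most one, which depends on $\bu$ only through $\ell_n[u_1],\dots,\ell_n[u_q]$. Then, for an absolute constant $C$,
\[
\Big\|\max_{\bu}\Big|\sum_{n\in G_k}\bW_n(s)f_n(\bu)\Big|\,\Big\|_p\le Cq\big(1+\sqrt{sw_k}\big)\big(\sqrt{pD_k}+p\big).
\]
\end{lemma}

\begin{proof}
Assume that $G_k\ne\emptyset$ and put $\lambda=sw_k$. First let $\varphi_n$, $n\in G_k$, be deterministic vectors of span at most $2$, of which at most $n_0$ are nonzero. Ordered lexicographically in $(r,n)$, the variables $\boldsymbol\xi_n(r)\varphi_n$ are martingale differences bounded by $2$. Each has conditional variance at most $4w_k$, because bandit $n$ changes state with probability at most $w_k$. Freedman's inequality \cite{Freedman} gives, for $X=\sum_n\bW_n(s)\varphi_n$,
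\[
\Prob(|X|\ge y)\le2\exp\Big(-\frac{y^2}{2(4n_0\lambda+2y)}\Big).
\]
Hence $\|X\|_{p'}\le C(\sqrt{p'n_0\lambda}+p')$ for all $p'\ge1$. For $\mathcal N$ such variables, take $p'=p+\log\mathcal N$. Then
\begin{equation}\label{eq:finite-max}
\big\|\max_i|X_i|\big\|_p\le\mathcal N^{1/p'}\max_i\|X_i\|_{p'}\le C\Big(\sqrt{(p+\log\mathcal N)\,n_0\lambda}+p+\log\mathcal N\Big).
\end{equation}

We now use dyadic chaining. Only the pairs that belong to $G_k$ matter, so we renumber them in order and let the coordinates of $\bu$ range over $\{0\dots D_k\}$. Let $X(\bu)$ be the sum in the statement, and let $J$ be the least integer with $2^J>D_k$. Let $\bu^j$ be obtained by rounding each coordinate of $\bu$ down to a multiple of $2^{J-j}$. It takes at most $2^{jq}$ values, it determines $\bu^{j-1}$, and $\bu^J=\bu$. With $j_0=\min(J,\lceil p\rceil)$,
\[
X(\bu)=X(\bu^{j_0})+\sum_{j_0<j\le J}\big(X(\bu^j)-X(\bu^{j-1})\big).
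\]
For the first term, \eqref{eq:finite-max} with $\log\mathcal N\le2pq$ and $n_0\le D_k$ gives the bound $Cq(\sqrt{pD_k\lambda}+p)$.

In the term of level $j$, the vectors $f_n(\bu^j)$ and $f_n(\bu^{j-1})$ differ for at most $q2^{J-j}$ bandits, and $p+\log\mathcal N\le2jq$. So \eqref{eq:finite-max} gives the bound $Cq(\sqrt{j2^{J-j}\lambda}+j)$. Since $2^J\le2D_k$ and $J^2\le C\sqrt{D_k}$, these bounds sum to at most $Cq(1+\sqrt\lambda)\sqrt{D_k}$.
\end{proof}

\subsection{The error in the budget constraint}

We shall use twice the elementary bound
\begin{equation}\label{eq:series}
\sum_{s\ge1}w_k\Big(1-\frac{\gamma w_k}4\Big)^{s-1}\big(1+(s-1)w_k\big)\le\frac4\gamma+\frac{16}{\gamma^2}\le72\tau^2 .
\end{equation}

\begin{lemma}\label{lem:noise}
There is $C_0=C_0(\tau,\kappa)$ such that $\|Z(t)\|_p\le C_0\big(\sqrt{pKN}+Ne^{-\beta t}\big)$ for all $t\in\Z$.
\end{lemma}

\begin{proof}
Since $Z(t)\le N$, we may assume that $t\ge0$ and $pK\le N$. The budget constraint reads $\sum_n\bY_n(t)\pi_n[U(t)]=M$, so $Z(t)=|\sum_n(\bY_n(t)-\xx_n(t))\pi_n[U(t)]|$. Moreover,
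\begin{equation}\label{eq:duhamel}
\bY_n(t)-\xx_n(t)=\big(\bY_n(0)-\xx_n(0)\big)\Phi_n(0,t)+\sum_{r<t}\boldsymbol\xi_n(r)\Phi_n(r+1,t).
\end{equation}
By \eqref{eq:contract}, the first terms contribute at most $2Ne^{-\beta t}$ to $Z(t)$.

In the last sum, $\Phi_n(r+1,t)$ depends on $\boldsymbol\xi_n(r)$ through $U$. We remove this dependence by pathwise identities. For $\bz$ with zero sum, telescoping and \eqref{eq:contract} give
\[
\bz\Phi_n(r+1,t)=\sum_{r'\le r}v_n\bz\big(\ii-\pp_n[U(r')]\big)\Phi_n(r'+1,t).
\]
The last sum in \eqref{eq:duhamel} is therefore equal to
\[
\sum_{s\ge1}v_n\bW_n(s)\big(\ii-\pp_n[U(t-s)]\big)\Phi_n(t-s+1,t).
\]
Let $B_n(s,q):=\binom{s-1}{q}v_n^q(1-v_n)^{s-1-q}$. Expanding the product,
\[
\Phi_n(t-s+1,t)=\sum_{q=0}^{s-1}B_n(s,q)\binom{s-1}{q}^{-1}\sum_{t-s<r_1<\dots<r_q<t}\pp_n[U(r_1)]\cdots\pp_n[U(r_q)].
\]
The inner average is over a set of times that does not depend on $n$. We move it outside the sum over $n\in G_k$ and bound it by a maximum. The remaining contribution of $G_k$ to $Z(t)$ is then at most
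\begin{equation}\label{eq:octave-noise}
\sum_{s\ge1}\sum_{q=0}^{s-1}\ \max_{\bu\in\{0\dots D\}^{q+2}}\Big|\sum_{n\in G_k}\bW_n(s)f^{s,q}_n(\bu)\Big|,
\end{equation}
where
\[
f^{s,q}_n(\bu):=v_nB_n(s,q)\,(\ii-\pp_n[u_0])\,\pp_n[u_1]\cdots\pp_n[u_q]\,\pi_n[u_{q+1}].
\]
These vectors are deterministic. We have $1-\gamma\le(1-\gamma/2)^2$, and the binomial theorem gives $B_n(s,q)(1-\gamma/2)^q\le(1-\gamma v_n/2)^{s-1}$. So by \eqref{eq:dobrushin},
\[
\spn\big(f^{s,q}_n(\bu)\big)\le4v_nB_n(s,q)(1-\gamma)^q\le4w_k\Big(1-\frac\gamma2\Big)^q\Big(1-\frac{\gamma w_k}4\Big)^{s-1}.
\]
Apply Lemma~\ref{lem:max}, with $q+2$ coordinates, to each term of \eqref{eq:octave-noise}. The series $\sum_q(q+2)(1-\gamma/2)^q$ converges. The sum over $s$ is controlled by \eqref{eq:series}, because $1+\sqrt{sw_k}\le2(1+(s-1)w_k)$. Hence \eqref{eq:octave-noise} has $L^p$ norm at most $C(\sqrt{pD_k}+p)$. Finally, by the Cauchy--Schwarz inequality and $pK\le N$,
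\[
\sum_k\big(\sqrt{pD_k}+p\big)\le\sqrt{pKD}+pK\le(\kappa^{-1/2}+1)\sqrt{pKN}.\qedhere
\]
\end{proof}

\subsection{Contraction across time scales}

Define
\[
\psi(t):=\sqrt{pKN}+K\Delta+Ne^{-\beta t},\qquad T_k:=\lceil1/w_k\rceil\le2/w_k .
\]
For $s\ge0$ we have $\psi(t-s)\le e^{\beta s}\psi(t)$. Since $\beta T_k\le\gamma/2\le1/4$,
\begin{equation}\label{eq:psi}
\psi(t-s)\le\tfrac43\psi(t)\qquad\text{for }0\le s\le T_k.
\end{equation}
The modulus of continuity of the threshold at scale $k$ is
\[
\omega_k:=\sup_{t\in\Z}\ \max_{0\le s\le T_k}\frac{\|U(t)-U(t-s)\|_p}{\psi(t)}.
\]
It is finite, because $U$ is bounded and $\psi\ge1$.

\begin{lemma}\label{lem:E}
For all $t$ and $k$, $\|E_k(t)\|_p\le\chi_k\psi(t)$, where $\chi_k:=144\,\theta\tau^2\eps\,\omega_k+8\tau/K$.
\end{lemma}

\begin{proof}
Let $s\ge1$. Cut $[t-s,t]$ into at most $1+(s-1)w_k$ intervals of length at most $T_k$, whose right endpoints are at least $t-s+1$. This gives
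\[
\|U(t)-U(t-s)\|_p\le\big(1+(s-1)w_k\big)e^{\beta(s-1)}\omega_k\psi(t).
\]
With $x=\gamma w_k/4\ge\beta$ we have $(1-2x)e^\beta\le(1-2x)/(1-x)\le1-x$. Take $L^p$ norms in \eqref{eq:track} and use \eqref{eq:series}:
\[
\|E_k(t)\|_p\le144\,\theta\tau^2\eps\,\omega_k\psi(t)+8\theta\tau\Delta.
\]
It remains to note that $\theta\le1$ and $\Delta\le\psi(t)/K$.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:key}
Let $\eta:=\eps/(12\eps_0)$ and $b:=(3C_0+43\tau)/\kappa$. For all $k$,
\[
\omega_k\le b+\eta\sum_{j=0}^{K-1}\min(1,2^{k-j})\,\omega_j .
\]
\end{lemma}

\begin{proof}
Fix $k$, $t$ and $0\le s\le T_k$. Consider the random function
\[
H(u):=\sum_{j\le k}\sum_{n\in G_j}\mm_n[u]\,\pi_n[u]+\sum_{j>k}\sum_{n\in G_j}\xx_n(t)\,\pi_n[u].
\]
When $u$ increases by one, only the term of one bandit changes. It increases by at least $\kappa$, by (R2) if it is in the first sum and by \eqref{eq:positive} if it is in the second. Therefore
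\begin{equation}\label{eq:slope}
\kappa|U(t)-U(t-s)|\le|H(U(t))-M|+|H(U(t-s))-M|.
\end{equation}
By the definitions of $Z$ and $E_j$, and by \eqref{eq:slow} for the octaves $j>k$,
\begin{align*}
|H(U(t))-M|&\le Z(t)+\sum_{j\le k}E_j(t),\\
|H(U(t-s))-M|&\le Z(t-s)+\sum_{j\le k}E_j(t-s)+\sum_{j>k}2w_j\sum_{r=t-s}^{t-1}E_j(r).
\end{align*}
Take $L^p$ norms in \eqref{eq:slope}. Use Lemmas~\ref{lem:noise} and~\ref{lem:E}, inequality \eqref{eq:psi}, and $2w_js\le4\cdot2^{k-j}$. After dividing by $\psi(t)$ and taking the supremum over $t$ and $s$, we obtain
\begin{align*}
\kappa\omega_k&\le\frac73C_0+\frac73\sum_{j\le k}\chi_j+\frac{16}3\sum_{j>k}2^{k-j}\chi_j\\
&\le3C_0+43\tau+768\,\theta\tau^2\eps\sum_j\min(1,2^{k-j})\,\omega_j .
\end{align*}
Since $12\cdot768\le10^4$, we have $768\,\theta\tau^2\eps\le\kappa\eta$.
\end{proof}

\subsection{Conclusion of the proof}

We have $\eta\le1/12$. Let $\rho:=1+4\eta\le4/3$ and $\Omega:=\max_k\rho^{-k}\omega_k<\infty$. Lemma~\ref{lem:key} gives
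\[
\rho^{-k}\omega_k\le b+\eta\,\Omega\Big(\sum_{i\ge0}\rho^{-i}+\sum_{i\ge1}(\rho/2)^i\Big)\le b+\Omega\Big(\frac\rho4+2\eta\Big)\le b+\frac\Omega2 .
\]
Hence $\Omega\le2b$, and $\sum_k\omega_k\le2b\rho^K/(\rho-1)=b\rho^K/(2\eta)$. Since $144\,\theta\tau^2\eps\le\kappa\eta$, it follows that
\[
\sum_k\chi_k\le\kappa b\rho^K/2+8\tau.
\]

The steps of $F$ are at least $\kappa$, and $F(u^*-1)<M\le F(u^*)$. So
\[
\kappa\big(|U(t)-u^*|-1\big)\le|F(U(t))-M|\le Z(t)+\sum_kE_k(t).
\]
By Lemmas~\ref{lem:noise} and~\ref{lem:E}, $\|U(t)-u^*\|_p\le C\rho^K\psi(t)$. Since $\rho^K\le e^{4\eta K}\le e^{K\eps/\eps_0}$, the theorem is proved.\qed

\section{Proof of Theorems~\ref{th:gap} and~\ref{th:random} and Corollary~\ref{cor:universal}}
\label{apx:gap}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
By Theorem~\ref{th:threshold} there is $C_1=C_1(\tau,\kappa)$ such that, for all $p\ge2$,
\begin{equation}\label{eq:limsup}
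\limsup_{t\to\infty}\|U(t)-u^*\|_p\le C_1\Lambda\big(\sqrt{pKN}+K\Delta(\eps)\big).
\end{equation}
Any two indices differ by at most $2/\kappa$, so (i) follows from \eqref{eq:loss2} and \eqref{eq:limsup} with $p=2$.

In case (ii), the expectation in \eqref{eq:loss2} is at most
\[
\frac LN\Big(\|U(t)-u^*\|_2^2+\sqrt N\,\|U(t)-u^*\|_2\Big),
\]
and the claim follows because $\sqrt N\le\sigma$.

In case (iii), that expectation is at most $2\kappa^{-2}N\,\Prob(|U(t)-u^*|>\delta N)$. Assume that $\delta N\ge4eC_1\sigma$, and take $p=\delta^2N/(4e^2C_1^2K\Lambda^2)$. Then $p\ge4$, and the right-hand side of \eqref{eq:limsup} is at most $\delta N/e$. By Markov's inequality, the upper limit of the probability is at most $e^{-p}$.
\end{proof}

\begin{lemma}\label{lem:random}
Fix the priority list. If the speeds are independent and $\Prob(n\in G_k)\le\eps/2$ for all $n$ and $k$, then $\Delta(\eps)\le5\kappa^{-1}\log N$ with probability at least $1-K\kappa^{-2}N^{-3}$.
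\end{lemma}

\begin{proof}
Fix $k$ and $u<u'$. Let $c_n=\ell_n[u']-\ell_n[u]\le1/\kappa$ and $X=\sum_nc_n\mathbf 1\{n\in G_k\}$. Since $e^x-1\le2x$ on $[0,1]$ and $\sum_nc_n=u'-u$,
\[
\E e^{\kappa X}\le\prod_n\Big(1+\frac\eps2(e^{\kappa c_n}-1)\Big)\le e^{\kappa\eps(u'-u)}.
\]
So $X-\eps(u'-u)$ exceeds $5\kappa^{-1}\log N$ with probability at most $N^{-5}$. There are at most $KD^2\le K\kappa^{-2}N^2$ triples $(k,u,u')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
Take $\bar v=1$ and $\eps=\eps_0$, so that $\Lambda=e^K$. The event of Lemma~\ref{lem:random} involves neither the budget nor the initial state. On this event, $\sigma/\sqrt N$ is bounded in terms of $\kappa$ and $K$. Theorem~\ref{th:gap} gives the first two bounds. It gives the third when $N$ exceeds a constant depending on $\tau,\kappa,K,\delta$. Smaller values of $N$ are absorbed in $b$, because $\rel-\wip\le N$.
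\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Take $\theta=1$, $K=K_N$ and $\eps=2/K_N$. For large $N$ we have $\eps\le\eps_0$, and $\Lambda=e^{2/\eps_0}$ does not depend on $N$. By Lemma~\ref{lem:random} and the Borel--Cantelli lemma, almost surely
\[
\sigma=O\big(\sqrt{K_NN}+K_N\log N\big)=o(N).
\]
Theorem~\ref{th:gap}(i) concludes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{apx:sharp}

\subsection{Construction}

Let $N_0=N/K$ and $M=N/2$. Take $N_0$ copies of the bandit \eqref{eq:example} at speed one, and call them \emph{oscillators}. At each speed $2^{-k}$, $1\le k<K$, add $N_0$ \emph{inert} bandits. An inert bandit has rewards $\rr^0=\mathbf 0$ and $\rr^1=(1,\frac12,0)$, and all rows of both its matrices equal $(\frac{1-\kappa}2,\kappa,\frac{1-\kappa}2)$. All bandits are $(2,\kappa)$-regular, with indices $1,\frac12,0$.

Label the bandits so that the speeds appear cyclically, and break ties by label. The octaves are then $K$-periodic along the whole list, so $\Delta(1/K)\le1$. Since $F(N)<M<F(2N)$, we have $\nu^*=\frac12$.

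All transition probabilities of the system are positive, so we may work in its stationary regime. The inert bandits are independent stationary chains, and the policy has no effect on them. At each step, each oscillator goes to state $2$ with probability $\frac14$, independently of the past and of the other bandits.

\subsection{The dynamics of the oscillators}

Let $\frac38+y_t$ be the fraction of oscillators in state $1$. For $\zeta>0$, call time $t$ \emph{$\zeta$-good} if each of the following counts is within $\zeta N_0$ of the stated value:
\begin{enumerate}[(a)]
\item for every $x\in[0,1]$, the number of oscillators in state $2$ with label at most $xN$, with value $xN_0/4$;
\item the same count for inert bandits, with value $x\kappa(K-1)N_0$;
\item the number of inert bandits in state $1$, with value $(1-\kappa)(K-1)N_0/2$.
\end{enumerate}
By Hoeffding's inequality and a union bound over the labels, a given time fails to be $\zeta$-good with probability exponentially small in $N_0$. For (a), this also holds conditionally on the past.

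Put $s=\frac14+(K-1)\kappa\le\frac7{24}$. At a good time, $M-N_0(s/2-y_t+O(\zeta))$ bandits are in state $1$, and $N_0(xs+O(\zeta))$ bandits with label at most $xN$ are in state $2$. So the fraction of the state-$2$ pairs that have rank at most $U(t)$ is
\[
x_t=\tfrac12-\operatorname{sign}(y_t)\min\big(|y_t|/s,\tfrac12\big)+O(\zeta).
\]
The fraction of oscillators that use the row $(17,6,1)/24$ is $\frac38-y_t+x_t/4+O(\zeta)$. Hence the conditional mean of $y_{t+1}$ is $f(y_t)+O(\zeta)$, where
\[
f(y):=-\tfrac23\Big(y+\operatorname{sign}(y)\min\big(|y|/(4s),\tfrac18\big)\Big),\qquad|f(y)|\ge\min\big(\tfrac{26}{21}|y|,\ \tfrac23|y|+\tfrac1{12}\big).
\]
By Hoeffding's inequality, after a good time we have
\begin{equation}\label{eq:step}
y_{t+1}=f(y_t)+O(\zeta),
\end{equation}
except with exponentially small conditional probability. The constants in $O(\zeta)$ are absolute.

\subsection{The oscillation persists}

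We show that $q:=\Prob(|y_0|<\frac15)$ tends to zero. If $|y|\ge\frac15$, then $|f(y)|\ge\frac15+\frac1{60}$. So \eqref{eq:step}, with a fixed small $\zeta$, gives $c_1>0$ such that $\Prob(|y_0|\ge\frac15,\,|y_1|<\frac15)\le e^{-c_1N_0}$ for large $N_0$. By stationarity, for every $T$,
\begin{equation}\label{eq:flux}
\Prob\big(|y_0|<\tfrac15,\ |y_T|\ge\tfrac15\big)=\Prob\big(|y_0|\ge\tfrac15,\ |y_T|<\tfrac15\big)\le Te^{-c_1N_0}.
\end{equation}

Choose $\delta\in(0,\frac1{100})$ with $40\delta\log18<c_1$. On $\delta\le|y|\le\frac15$, the difference $|f(y)|-|y|$ is bounded below by a positive constant. We can thus choose a smaller $\zeta$, and a time $T$, such that $|y_1|\ge\delta$ and \eqref{eq:step} for $1\le t<T$ imply $|y_T|\ge\frac15$.

Condition on the state at time $0$ and on the trajectories of the inert bandits. With probability $1-o(1)$, these trajectories satisfy (b) and (c) at times $1,\dots,T$. Assume that they do, and reveal which oscillators go to state $2$ at time $1$. With probability $1-o(1)$, (a) holds and at least $N_0/2$ oscillators remain. Each of them goes independently to state $1$, with probability $\frac1{18}$ or $\frac{17}{18}$, and otherwise to state $3$.

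Require the first $\lceil40\delta N_0\rceil$ of them to go to state $1$ if the conditional mean of $y_1$ is nonnegative, and to state $3$ otherwise. This event has probability at least $18^{-\lceil40\delta N_0\rceil}$. Given this event, the mean of $y_1$ is at least $2\delta$ in absolute value. So, with conditional probability $1-o(1)$, we have $|y_1|\ge\delta$, and (a) and \eqref{eq:step} hold at the following steps up to time $T$. The left-hand side of \eqref{eq:flux} is therefore at least
\[
\tfrac12\,(q-o(1))\,18^{-\lceil40\delta N_0\rceil}.
\]
By the choice of $\delta$, this forces $q\to0$.

Finally, consider a good time with $|y_t|\ge\frac15$, for a small enough $\zeta$. At least
\[
N_0\big(\tfrac15-\tfrac s2-3\zeta\big)\ge N_0/20
\]
bandits are either passive in state $1$ or active in state $3$. Each of them contributes $\frac12$ to \eqref{eq:loss}. Hence $\rel-\wip\ge(1-o(1))N_0/40$.\qed

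\end{document}
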